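\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Property}{Property}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Second-Order Descent on the $s$-difference Penalty\\ Passes the Strong Threshold of $\ell_1$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a Gaussian matrix with $N$ columns and $\lfloor\delta N\rfloor$ rows, and let $k_1(A)$ be the largest $k$ for which $\ell_1$ minimization recovers every $k$-sparse vector. It has been open whether any polynomial-time method improves on this strong threshold. We show that one does, at every sampling rate $\delta\in(0,1)$. With high probability, a deterministic algorithm stably recovers all vectors with at most $k_1(A)+c(\delta)N$ nonzero entries, where $c(\delta)>0$. The algorithm uses first and second derivatives of $s$-difference penalties at several truncation levels. As $\delta\to1$, it recovers every fraction of nonzero entries below a constant $\rho_*\in[0.3108,0.3174]$, whereas $\ell_1$ minimization stops at $0.239\ldots$. We also prove a low-degree lower bound above the same constant $\rho_*$.
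\end{abstract}

\begin{IEEEkeywords}
Sparse recovery, $s$-difference penalty, strong threshold, null space property, spectral method.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Compressed sensing seeks a sparse vector $x\in\R^N$ from observations
\begin{equation}\label{model}
b=Ax+n,
\end{equation}
where $A\in\R^{M\times N}$ and $n$ is noise. In the standard model, $A$ has independent standard Gaussian entries and $M=\lfloor\delta N\rfloor$ for a fixed $\delta\in(0,1)$. The standard decoder minimizes $\|z\|_1$ subject to $Az=b$ [1]. It has two thresholds [2], [3]. Below the \emph{weak} threshold, it recovers a signal chosen independently of $A$. Below the \emph{strong} threshold, one matrix serves for all signals, including those chosen with knowledge of $A$. The strong threshold is the one that matters in error correction and in privacy. As $\delta\to1$, it tends to a fraction $0.239\ldots$ of nonzero entries [4], [5].

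Nonconvex penalties are meant to do better. Sun, Tan, Li, Lei and Kuang [6] introduced the $s$-difference penalties $R(x)-R(x^s)$, where $x^s$ keeps the $s$ largest entries of $x$. The case $R=\|\cdot\|_1$ goes back to [7], [8] and is also called the trimmed lasso [9], [10]. The experiments in [6] show better recovery than $\ell_1$ minimization on Gaussian matrices, while the theory there gives exact penalization and stationarity of limit points. The authors of [6] also observe that the outcome depends on $s$, and they leave its adaptive choice to future work.

The proven gains of efficient methods over $\ell_1$ minimization in the Gaussian model concern the weak threshold. They include two-step reweighting [11], [12] and message passing with nonconvex shrinkage [13]. Global minimizers of nonconvex penalties have better uniform guarantees [10], [14], but no efficient way to find them is known in that range. Sum-of-squares algorithms for regression tolerate more errors than $\ell_1$ decoding [15], but they need $N$ to be a large power of $N-M$, which excludes fixed $\delta$. Khajehnejad, Xu, Avestimehr and Hassibi [11] pointed out in 2010 that it was unknown whether any polynomial-time algorithm has a better strong threshold. To our knowledge the question has remained open.

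\subsection{Contributions}
First, we answer this question for every $\delta\in(0,1)$. Let $k_1=k_1(A)$ be the largest $k$ such that every $k$-sparse $x$ is the unique $\ell_1$ minimizer for $b=Ax$. Theorem 1 gives stable recovery of all $(k_1+\lfloor cN\rfloor)$-sparse vectors at a linear rate of convergence. Each iteration takes a bounded number of eigendecompositions. The comparison is with the true value of $k_1$ for the given matrix, and not with a lower bound for it such as the one in [2].

Second, we describe the null vectors on which $\ell_1$ minimization nearly fails. All of them have light tails and many small nonzero entries (Propositions 3 and 4). These two facts drive Theorem 1, and their proofs need no formula for $k_1$.

Third, we quantify the gain at high sampling rates. The same algorithm reaches a constant $\rho_*\ge0.3108$ defined by a moment problem (Theorem 2). Above $\rho_*$, polynomials of degree proportional to $N$ cannot even detect a planted sparse solution (Theorem 3).

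The algorithm is not the forward-backward splitting of [6], because it needs second-order information. The use of eigenvectors of a data-weighted covariance matrix is familiar from single-index models [16], [17]. Here they must work for every signal at once, with weights chosen in effect by an adversary. The moment condition defining $\rho_*$ says that the generative exponent of [18] is at least three, and the proof of Theorem 3 follows the calculation in [18].

\subsection{Outline and notation}
Section II studies the $s$-difference on the null space of $A$. Section III gives the algorithm, and Section IV proves the main theorem. Section V treats high sampling rates, and Section VI concludes. The remaining proofs are in the appendices.

As in [6], $\Gamma_x^s$ indexes the $s$ entries of $x$ largest in magnitude, and $x_\Gamma$ is $x$ with the entries outside $\Gamma$ set to zero. Thus $x^s=x_{\Gamma_x^s}$. Ties are broken by index, and $\sign(0)=0$. We use two $s$-differences,
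\[
P_s(x)=\|x\|_1-\|x^s\|_1,\qquad Q_s(x)=\|x\|_2^2-\|x^s\|_2^2 .
\]
Put $V=\ker A$ and $d=N-M$, and let $V_T$ consist of the vectors of $V$ supported in $T$. The orthogonal projectors onto $V$ and $V_T$ are $\Pi$ and $\Pi_T$. Since $V$ is a uniformly distributed subspace, we may write $V=\operatorname{range}G$ with $G\in\R^{N\times d}$ standard Gaussian.

The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$, all other parameters being fixed. Constants in $O(\cdot)$ depend only on $\delta$. We use Gaussian concentration, Bernstein's inequality and the usual bounds on nets and Gaussian singular values as in [19].

\section{The $s$-difference on the null space}
For $h\in\R^N$, define
\[
\Delta_S(h)=\|h_S\|_1-\|h_{S^c}\|_1,\qquad
F_k(h)=\max_{|S|=k}\Delta_S(h)=\|h^k\|_1-P_k(h).
\]
The function $F_k$ is even and $1$-Lipschitz for the $\ell_1$ norm. By the null space property [20, Ch.~4], $k_1$ is the largest $k$ such that $F_k<0$ on $V\setminus\{0\}$. Throughout, $s_0=\lfloor M/3\rfloor$.

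\begin{Proposition}
There is $\kappa=\kappa(\delta)\in(0,\delta]$ such that the following hold w.h.p., with $a=\kappa^2/5$.

(a) The $M$ singular values of $A$ and the $d$ singular values of $G$ lie in $[\kappa\sqrt N,3\sqrt N]$.

(b) $P_{2s_0}(u)\ge\kappa\sqrt N\|u\|_2$ for all $u\in V$.

(c) $aN\le k_1\le M/4$.
\end{Proposition}

The next statement concerns sets of slightly more than $M$ columns.

\begin{Proposition}
For $\theta\in(0,1)$ there are $\epsilon_0>0$ and $J_0$ with the following property. Let $0<\epsilon\le\min\{\epsilon_0,1-\delta\}$ and $L=M+\lceil\epsilon N\rceil$. Then there is a constant $K$ such that, w.h.p., every set $T$ of size $L$ satisfies the following.

(a) $\|u-\Pi_Tu\|_2\le K\|u_{T^c}\|_2$ for all $u\in V$.

(b) $\|\Pi_T\xi\|_2\ge\sqrt N/K$ for all $\xi\in\{-1,1\}^T$.

(c) For every $\Gamma\subseteq T$, the quadratic form $\|u_\Gamma\|_2^2-(|\Gamma|/L)\|u\|_2^2$ on $V_T$ has fewer than $J_0$ eigenvalues above $\theta$, and fewer than $J_0$ below $-\theta$.

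One choice of $\epsilon_0$ and $J_0$ serves for all $\delta\ge1/2$.
\end{Proposition}

Both propositions are proved in Appendix A.

Call $h$ \emph{normalized} if $h=Gw$ with $\|w\|_2=1$. By Proposition 1, such a vector has $P_{2s_0}(h)\ge5aN$. Hence
\begin{equation}\label{norm}
\kappa\sqrt N\le\|h\|_2\le3\sqrt N,\qquad \#\{i:|h_i|\ge5a\}\ge2s_0 .
\end{equation}
Call a normalized vector \emph{$\mu$-critical} if $F_{k_1}(h)\ge-\mu N$. These are the directions in which $\ell_1$ minimization is about to fail.

\begin{Proposition}
There is $C_0=C_0(\delta)$ such that, for each fixed $q\in(0,a/40]$, w.h.p.\ every $q$-critical $h$ and every index set $I$ satisfy
\[
\|h_I\|_2^2\le C_0\log(1/q)\,\bigl(qN+\|h_I\|_1\bigr).
\]
\end{Proposition}

\begin{Proposition}
For each fixed $\eta\in(0,a/5]$ there is $\mu>0$ such that, w.h.p., every $\mu$-critical $h$ satisfies
\[
\#\{i:\eta\le|h_i|\le5\eta\}\ge a^2\eta N .
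\]
\end{Proposition}

The proofs are in Appendices B and C.

Remark 1. Both proofs compare $G$ with a modified matrix. If a critical vector had a spike, rotating a few rows of $G$ would raise the maximum of $F_{k_1}$ by more than concentration allows. If it had too few small entries, shrinking the entries outside its top $k_1$ would improve it and would also expand Gaussian measure exponentially.

\section{Second-order descent for the $s$-difference penalty}

\subsection{Search directions}
The algorithm has parameters $\epsilon,\alpha>0$ and integers $J,H$, none of which depends on $N$ or on the signal. Put $L=M+\lceil\epsilon N\rceil\le N$. The truncation levels are
\[
\mathcal R=\{\lfloor jL/J\rfloor:0\le j\le J\}\cup\{N\}.
\]
Given $z\in\R^N$, let $T=\Gamma_z^L$. The list $\mathcal D(z)$ contains the following vectors and their negatives.

1) For each $r\in\mathcal R$, the vector $\Pi\sign(z^r)/\sqrt N$.

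2) For each $r\in\mathcal R$ with $r\le L$, orthonormal eigenvectors for the $J$ largest and the $J$ smallest eigenvalues of the form
\[
q_r(u)=\|u_{\Gamma_z^r}\|_2^2-\frac rL\|u\|_2^2,\qquad u\in V_T .
\]
The list has at most $10(J+1)^2$ members. They lie in $V$ and have norm at most one, and the list is unchanged by positive scaling of $z$.

Remark 2. At a generic point, $\sign(z^r)$ is the gradient of the term $\|z^r\|_1$ in $P_r$. This is the term that the difference-of-convex algorithm linearizes [6], [8]. The vectors in 2) are extreme eigenvectors of the Hessian of $Q_r$, restricted to $V_T$.

Suppose that Proposition 2(c) holds and $J\ge J_0$. For $h\in V$ and $r$ as in 2), we then have
\begin{equation}\label{spec}
|q_r(\Pi_Th)|\ge2\theta\|h\|_2^2
\quad\Longrightarrow\quad
\max_{u\in\mathcal D(z)}\langle u,h\rangle\ge\sqrt{\theta/J}\,\|h\|_2 .
\end{equation}
Indeed, the eigenvalues of $q_r$ lie in $[-1,1]$. If $u_1,\dots,u_J$ are the top eigenvectors, then $q_r(\Pi_Th)\le\theta\|h\|_2^2+\sum_j\langle u_j,h\rangle^2$. The same holds for $-q_r$ and the bottom eigenvectors.

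\subsection{The iteration}
Write $p(z)=P_{s_0}(z)/\sqrt N$. The \emph{children} of $z$ are the points
\[
z-\tfrac12\alpha\,p(z)\,u,\qquad u\in\mathcal D(z).
\]
Start from the minimum-norm solution $z^{[0]}=A^\dagger b$. Given $z^{[t]}$, generate its descendants to depth $H$. Let $z^{[t+1]}$ be a node of this tree, possibly the root, at which $p$ is smallest.

All nodes satisfy $Az=b$, and the sparsity of the signal is not an input. An iteration uses a number of sorts, projections and symmetric eigendecompositions that is independent of $N$. In the usual operation count its cost is a constant times $N^3$.

Remark 3. Fixed accuracy is enough for the directions. If $q_r$ is perturbed by $\theta/4$ in norm, (\ref{spec}) still holds with a smaller constant. An error of $\alpha/2$ in a direction at most halves the correlation required in Property 1 below.

\section{Convergence analysis}
The analysis rests on the following property of the matrix, for a sparsity level $s$.

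\begin{Property}
Whenever $h=z-x\in V$ and $P_s(x)\le\alpha\sqrt N\|h\|_2$, some $u\in\mathcal D(z)$ satisfies $\langle u,h\rangle\ge\alpha\|h\|_2$.
\end{Property}

\begin{Proposition}
Assume Property 1 and the conclusions of Proposition 1. Let $s\le s_0$, $\alpha\le\kappa/2$ and $H\ge8\log(8/\kappa)/(\alpha^2\kappa)$. Then for all $x$ and $n$ in (\ref{model}) and all $t\ge0$,
\begin{equation}\label{bound}
\|z^{[t]}-x\|_2\le C\left(2^{-t}\|x\|_2+\frac{P_s(x)+\|n\|_2}{\sqrt N}\right),
\end{equation}
where $C$ depends only on $\alpha$ and $\kappa$.
\end{Proposition}

\begin{IEEEproof}
First let $n=0$, and put $E=P_s(x)/\sqrt N$. For a node $z$, let $h=z-x\in V$. Since $P_j$ is the $\ell_1$ distance to the $j$-sparse vectors, $P_{2s_0}(h)\le P_{s_0}(z)+P_{s_0}(x)$. With Proposition 1(b), this gives
\begin{equation}\label{proxy}
\kappa\|h\|_2-E\le p(z)\le\|h\|_2+E .
\end{equation}
Suppose $\|h\|_2\ge E/\alpha$. Then $\kappa\|h\|_2/2\le p(z)\le2\|h\|_2$, so the step $\tau=\alpha p(z)/2$ lies between $\alpha\kappa\|h\|_2/4$ and $\alpha\|h\|_2$. The direction in Property 1 gives
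\[
\|h-\tau u\|_2^2\le\|h\|_2^2-\alpha\tau\|h\|_2\le(1-\alpha^2\kappa/4)\|h\|_2^2 .
\]
Follow such children from the root for $H$ steps. If we meet a node with $\|h\|_2<E/\alpha$, it has $p\le2E/\alpha$. Otherwise the error shrinks by a factor $\kappa/8$, and $p$ is at least halved. Therefore
\[
p(z^{[t+1]})\le\max\{p(z^{[t]})/2,\ 2E/\alpha\}.
\]
Since $p(z^{[0]})\le\|x\|_2$, (\ref{bound}) follows from (\ref{proxy}). For general $n$, apply this to $x+A^\dagger n$, which is within $\|n\|_2/(\kappa\sqrt N)$ of $x$.
\end{IEEEproof}

\begin{Theorem}
For every $\delta\in(0,1)$ there are $c,C>0$ and parameters $\epsilon,\alpha,J,H$, all depending only on $\delta$, with the following property. W.h.p.\ over $A$, the bound (\ref{bound}) holds with
\[
s=k_1(A)+\lfloor cN\rfloor
\]
simultaneously for all $x\in\R^N$, all $n\in\R^M$ and all $t\ge0$.
\end{Theorem}

\begin{IEEEproof}
We choose the constants in the following order. Take $\eta>0$ small in terms of $\delta$, and put $\zeta=a^2\eta$ and $\theta=\zeta/10$. Take $\epsilon,J_0,K$ from Proposition 2, and let $J\ge\max\{J_0,4/\zeta\}$. Finally take $\omega>0$ small in terms of all these, and set
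\[
c=\omega,\qquad\alpha=\omega^2 .
\]
We work on the event that Propositions 1, 2 and 4 hold, and that Proposition 3 holds for $q=\eta^2$ and $q=\sqrt\omega$. Write $k=k_1$. By Proposition 5, it suffices to prove Property 1.

Suppose it fails for some $x$ and $z$. Then $h=z-x\ne0$, and by scaling we may assume that $h$ is normalized. Thus $P_s(x)\le3\omega^2N$, and the set $S=\{i:|x_i|>\omega\}$ satisfies
\[
|S|\le k+4\omega N\le s_0 .
\]
The $k$-th largest magnitude in any vector $u$ is at most $\|u\|_2/\sqrt{aN}$. Hence, for $u\in V$ with $\|u\|_2\le4\sqrt N$ and for $|S'|\le k+4\omega N$,
\begin{equation}\label{nsp}
\Delta_{S'}(u)\le F_k(u)+O(\omega)N\le O(\omega)N .
\end{equation}

1) \emph{The error is critical.} Let $r\in\mathcal R$ and $\Gamma=\Gamma_z^r$. For $i\notin S$ we have $\sign(z_i)h_i\ge|h_i|-2\omega$. For $i\in S$ we have $\sign(z_i)h_i\ge-|h_i|$. Since Property 1 fails, $\langle\sign(z^r),h\rangle\le3\alpha N$. It follows that
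\begin{equation}\label{first}
\|h_{\Gamma\setminus S}\|_1-\|h_{\Gamma\cap S}\|_1\le O(\omega)N .
\end{equation}
The case $r=N$ reads
\begin{equation}\label{tight}
\Delta_S(h)\ge-O(\omega)N .
\end{equation}
By (\ref{nsp}), $h$ is $O(\omega)$-critical. So Propositions 3 and 4 apply to it.

Adding $\Delta_S(h)\le O(\omega)N$ to (\ref{first}) gives $\|h_{\Gamma^c\cap S}\|_1\le\|h_{\Gamma^c\setminus S}\|_1+O(\omega)N$. Outside $S$ we have $|h_i|\le|z_i|+\omega$. Therefore
\begin{equation}\label{tail}
\|h_{(\Gamma_z^r)^c}\|_1\le2P_r(z)+O(\omega)N\qquad(r\in\mathcal R).
\end{equation}

2) \emph{The error is close to $V_T$, where $T=\Gamma_z^L$.} Put $\gamma=\sqrt\omega$. We claim that $S\cup\{i:|h_i|>\gamma\}$ has fewer than $L$ elements. Otherwise it contains a set $U\supseteq S$ of size $L$. Choose $\xi\in\{-1,1\}^U$ with $\xi_ih_i=|h_i|$ on $S$ and $\xi_ih_i=-|h_i|$ on $U\setminus S$. Let $v=\Pi_U\xi$. Then
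\begin{align*}
|h_i+\gamma v_i|&\ge|h_i|+\gamma\xi_iv_i &&(i\in S),\\
|h_i+\gamma v_i|&\le\frac{h_i^2+(h_i+\gamma v_i)^2}{2|h_i|}\le|h_i|-\gamma\xi_iv_i+\frac\gamma2v_i^2 &&(i\in U\setminus S).
\end{align*}
Since $\langle\xi,v\rangle=\|v\|_2^2$, (\ref{tight}) and Proposition 2(b) give
\[
\Delta_S(h+\gamma v)\ge\Delta_S(h)+\frac\gamma2\|v\|_2^2\ge\Bigl(\frac{\sqrt\omega}{2K^2}-O(\omega)\Bigr)N .
\]
For small $\omega$ this contradicts (\ref{nsp}), and the claim follows.

Consequently $|z_i|\le2\sqrt\omega$ outside $T$. Taking $r=L$ in (\ref{tail}), we get $\|h_{T^c}\|_1=O(\sqrt\omega)N$. Proposition 3 with $q=\sqrt\omega$, Proposition 2(a) and (\ref{norm}) now yield
\begin{equation}\label{close}
\|h-\Pi_Th\|_2^2\le K^2\,O\bigl(\sqrt\omega\log(1/\omega)\bigr)\|h\|_2^2\le(\zeta/40)^2\|h\|_2^2 .
\end{equation}

3) \emph{Many entries of $z$ in $T$ are small.} By Proposition 4, at least $\zeta N$ indices have $\eta\le|h_i|\le5\eta$. Suppose $j$ of them lie in $S$. By (\ref{norm}), at least $2s_0-|S|\ge j$ indices outside $S$ have $|h_i|\ge5a$. Since $5\eta\le a$, exchanging $j$ indices of each kind raises $\Delta_S(h)$ by at least $8aj$. By (\ref{nsp}) and (\ref{tight}), $j=O(\omega)N$.

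Thus at least $(\zeta-O(\omega))N$ indices have $\eta/2\le|z_i|\le6\eta$. By step 2, they all lie in $T$. Let $r$ be the smallest element of $\mathcal R$ with $r\ge\#\{i:|z_i|>6\eta\}$, and put $B=T\setminus\Gamma_z^r$. Consecutive levels up to $L$ differ by at most $L/J+1$, so
\begin{equation}\label{bucket}
|B|=L-r\ge\zeta N/2,\qquad P_r(z)\le6\eta|B|+2\sqrt\omega N .
\end{equation}

4) \emph{These entries carry too little of the error.} By (\ref{tail}) and (\ref{bucket}), $\|h_B\|_1\le12\eta|B|+O(\sqrt\omega)N$. We may assume $\sqrt\omega\le\eta^2$, and (\ref{bucket}) gives $\eta^2N\le2\eta|B|/a^2$. Proposition 3 with $q=\eta^2$ therefore shows that
\[
\|h_B\|_2^2\le O\bigl(\eta\log(1/\eta)\bigr)|B|\le\frac{\kappa^2}2|B|\le\frac{|B|}{2L}\|h\|_2^2 .
\]
The middle inequality holds because $\eta$ was chosen small in terms of $\delta$. Hence
\[
\frac{|B|}L\|h\|_2^2-\|h_B\|_2^2\ge\frac\zeta4\|h\|_2^2 .
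\]
The quadratic form on the left has norm at most one and coincides with $q_r$ on $V_T$. By (\ref{close}),
\[
q_r(\Pi_Th)\ge(\zeta/4-\zeta/20)\|h\|_2^2=2\theta\|h\|_2^2 .
\]
Now (\ref{spec}) gives $u\in\mathcal D(z)$ with $\langle u,h\rangle\ge\sqrt{\theta/J}\,\|h\|_2\ge\alpha\|h\|_2$. This contradicts the choice of $x$ and $z$.
\end{IEEEproof}

Remark 4. If $x$ is $s$-sparse and $n=0$, recovery is exact after finitely many steps. Once the error is below half the smallest nonzero magnitude of $x$, the set $\Gamma^{s_0}_{z^{[t]}}$ contains its support. By Proposition 1(b), $x$ is then the only solution of $Az=b$ supported in that set.

\section{Extensions}

\subsection{High sampling rates}
Let $X$ be standard Gaussian. Define
\begin{equation}\label{rho}
\rho_*=\inf\bigl\{\Pb(Y\ne X):\ \E[X\mid Y]=0,\ \E[X^2\mid Y]=1\bigr\},
\end{equation}
where $Y$ ranges over real random variables coupled with $X$. Here $X$ stands for an entry of the error $z-x$, and $Y$ for the corresponding entry of $z$. They differ on the support of $x$.

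\begin{Proposition}
$0.3108\le\rho_*\le\Pb(|X|>1)<0.3174$.
\end{Proposition}

\begin{Theorem}
For every $\rho\in(0,\rho_*)$ there is $\delta_0<1$ with the following property. For each $\delta\in(\delta_0,1)$, the parameters can be chosen so that, w.h.p., (\ref{bound}) holds with $s=\lfloor\rho N\rfloor$ for all $x$, $n$ and $t$. The parameters and $C$ depend only on $\rho$ and $\delta$.
\end{Theorem}

The proofs are in Appendices D and E.

Remark 5. In the decoding problem of [1], one receives $y=Gw+x$ with $x$ sparse, and forms $b=Ay=Ax$. Theorem 2 says that a Gaussian code of small constant rate can be decoded in polynomial time after an adversary alters $31\%$ of the symbols. Decoding by linear programming fails beyond $23.9\ldots\%$ [4].

\subsection{A matching low-degree barrier}
The data $(A,b)$ can be simulated from the affine space $y+V$, and a decoder reveals whether that space contains a sparse vector. The next theorem shows that low-degree tests cannot decide this above $\rho_*$.

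\begin{Theorem}
Let $\rho_*<\rho<\min\{\delta,1/2\}$. There are laws $\Pb_0,\Pb_1$ for $(G,y)$, with $G$ standard Gaussian under both, and a constant $c=c(\delta)>0$, such that the following hold.

1) W.h.p., $y+V$ contains a vector with at most $\rho N$ nonzero entries under $\Pb_1$, and contains none under $\Pb_0$.

2) Uniformly over all $f\in L^2(\Pb_0)$ that are polynomials of degree at most $cN$ in $G$, with coefficients depending arbitrarily on $y$,
\[
|\E_1f-\E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.
\]
\end{Theorem}

The proof is in Appendix F. Bounds of this kind are a standard form of evidence for computational hardness [21]. They do not rule out all polynomial-time algorithms.

\section{Conclusion}
The strong threshold of $\ell_1$ minimization is not the limit of efficient uniform recovery from Gaussian measurements, at any sampling rate. First and second derivatives of $s$-difference penalties, taken at several values of $s$, suffice to pass it. At high sampling rates they raise the recoverable fraction from $0.239\ldots$ to $\rho_*$, where a low-degree barrier begins. The gain $c(\delta)$ that our proof gives at a general rate is very small, and the constant in the running time is very large. A practical version of the algorithm, and the best efficient threshold at each $\delta$, remain to be found.

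\appendices

\section{Proofs of Propositions 1 and 2}
Fix $\epsilon>0$. Let $W$ be an $m\times l$ standard Gaussian matrix with $l+\epsilon N\le m\le N$. There is $c_\epsilon>0$ such that
\begin{equation}\label{sv}
\Pb(\|W\|>6\sqrt N)\le e^{-8N},\qquad
\Pb(\sigma_{\min}(W)\le c_\epsilon\sqrt N)\le2e^{-8N}.
\end{equation}
The first bound is standard. For the second, take a $(c_\epsilon/6)$-net of the unit sphere of size at most $(18/c_\epsilon)^l$. Each net point $v$ has
\[
\Pb(\|Wv\|_2\le2c_\epsilon\sqrt N)\le\bigl(2c_\epsilon\sqrt{e/\epsilon}\bigr)^m .
\]
Since $m-l\ge\epsilon N$, the union bound is at most $e^{-8N}$ when $c_\epsilon$ is small.

\begin{IEEEproof}[Proof of Proposition 1]
Part (a) is standard. For (b), let $j=\lfloor5M/6\rfloor$ and apply (\ref{sv}) to every set of $j$ columns of $A$. For $u\in V$ we have $Au^j=-A(u-u^j)$, so $\|u\|_2=O(\|u-u^j\|_2)$. The $j$-th largest magnitude in $u$ is at most $P_{2s_0}(u)/(j-2s_0)$. Hence $\|u-u^j\|_2^2\le P_{2s_0}(u)^2/(j-2s_0)$, which proves (b).

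By (b), $F_k(u)\le(2\sqrt k-\kappa\sqrt N)\|u\|_2$ on $V$. This gives the lower bound in (c). For the upper bound, take a null vector supported on the first $M+1$ coordinates. Its direction is that of a Gaussian vector. The share of its $\ell_1$ norm in its largest $\lfloor M/4\rfloor$ entries tends to $e^{-t^2/2}$, where $\Pb(|X|>t)=1/4$ for a standard Gaussian $X$. Since $t<1.16$, this share exceeds $1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition 2]
Let $A_T$ be the submatrix of columns in $T$, and apply (\ref{sv}) to every $A_T^{\top}$. For $u\in V$, the vector $u_T+A_T^\dagger Au_{T^c}$ lies in $V_T$. Its distance from $u$ is at most $(1+3/c_\epsilon)\|u_{T^c}\|_2$, which proves (a).

For fixed $T$, the space $V_T$ is a uniform subspace of $\R^T$ of dimension $l=\lceil\epsilon N\rceil$. So $\|\Pi_T\xi\|_2^2$ has the law of $L(g_1^2+\dots+g_l^2)/\|g\|_2^2$, with $g\in\R^L$ standard Gaussian. Apply (\ref{sv}) to these vectors. A union bound over at most $3^N$ pairs $(T,\xi)$ proves (b).

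For (c), fix $\Gamma\subseteq T$ and write $V_T=\operatorname{range}W$, with $W\in\R^{L\times l}$ standard Gaussian. Let $D$ be the diagonal matrix with entries $\mathbf 1_\Gamma(i)-|\Gamma|/L-\theta$, for $i\in T$. Then $\|D\|\le2$ and $\operatorname{tr}D=-\theta L$. If $J_0$ eigenvalues exceed $\theta$, some $U\in\R^{l\times J_0}$ with orthonormal columns satisfies
\[
\operatorname{tr}(U^\top W^\top DWU)\ge0 .
\]
The set of all matrices with orthonormal columns of this size has an operator-norm net of mesh $\nu=\theta\delta/288$ and size at most $(3/\nu)^{lJ_0}$. If $\|W\|\le6\sqrt N$, the trace at some net point is at least $-144\nu J_0N\ge-\theta J_0L/2$.

At a fixed net point, $WU$ is standard Gaussian and the trace has mean $-\theta J_0L$. By Bernstein's inequality, the last event has probability at most $\exp(-c_0\theta^2J_0L)$, with $c_0>0$ absolute. Choose $\epsilon_0$ and $J_0$ so that
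\[
2\epsilon_0\log(3/\nu)\le c_0\theta^2\delta/2,\qquad J_0\ge4/(c_0\theta^2\delta).
\]
The failure probability is then at most $e^{-2N}+e^{-8N}$. Eigenvalues below $-\theta$ are treated in the same way, and there are at most $3^N$ pairs $(\Gamma,T)$. The choice made for $\delta=1/2$ works for all larger $\delta$.
\end{IEEEproof}

\section{Proof of Proposition 3}
\begin{IEEEproof}
Let $j=\lceil qN\rceil$ and $m_k(G)=\max_{\|w\|_2=1}F_k(Gw)$. For each set $U$ of size $16j$, fix a $1$-net of the unit sphere of $\R^U$ with at most $3^{16j}$ points. For each net point $v$, fix an orthogonal matrix $O_{U,v}$ that acts only on the coordinates in $U$ and maps $v$ to $\mathbf 1_U/(4\sqrt j)$. There are at most $(3eN/(16j))^{16j}\le q^{-16j}$ such matrices.

Fix $k,U,v$, and condition on the rows of $G$ outside $U$. Then $m_k(G)$ and $m_k(O_{U,v}G)$ have the same law, and both are $4\sqrt j$-Lipschitz functions of the remaining rows. By Gaussian concentration,
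\begin{equation}\label{rot}
m_k(O_{U,v}G)\le m_k(G)+64j\sqrt{\log(1/q)}
\end{equation}
except with probability $2q^{32j}$. So w.h.p.\ (\ref{rot}) holds for all $k,U,v$.

Now take $k=k_1$, so that $m_k(G)\le0$ and, for large $N$, $j\le k/30$. Let $h$ be $q$-critical. Order its entries by decreasing magnitude, and let $U$ consist of the positions $1,\dots,j$ and $k-15j+1,\dots,k$. Entries in the second group have magnitude at most $3\sqrt{2/a}$. Thus
\[
\|h_U\|_1\le\sqrt j\,\|h^j\|_2+O(j).
\]
Choose $v$ in the net with $\langle v,h_U\rangle\ge\|h_U\|_2/2$, and put $h'=O_{U,v}h$. Then
\[
\|h'_U\|_1\ge\langle\mathbf 1_U,h'\rangle=4\sqrt j\,\langle v,h_U\rangle\ge2\sqrt j\,\|h^j\|_2 .
\]
Since $U\subseteq\Gamma_h^k$,
\[
m_k(O_{U,v}G)\ge F_k(h)+\|h'_U\|_1-\|h_U\|_1\ge\sqrt j\,\|h^j\|_2-O(j).
\]
With (\ref{rot}), this gives $\|h^j\|_2^2=O(j\log(1/q))$. Every entry outside $\Gamma_h^j$ has magnitude at most $\|h^j\|_2/\sqrt j$. Therefore $\|h_I\|_2^2\le\|h^j\|_2^2+\|h_I\|_1\|h^j\|_2/\sqrt j$, and the proposition follows.
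\end{IEEEproof}

\section{Proof of Proposition 4}
\begin{IEEEproof}
Put $\zeta=a^2\eta$. Choose a $(1/\eta)$-Lipschitz function $\chi_0$ with $\mathbf 1_{[2\eta,4\eta]}\le\chi_0\le\mathbf 1_{[\eta,5\eta]}$, and let $\chi(h)=\sum_i\chi_0(|h_i|)$. Take $\beta\ge1$ so large that $\lambda=\beta^{1/3}$ satisfies
\begin{equation}\label{beta}
\frac{49\lambda^2}{2a\eta^3\beta}\le\frac\zeta2,\qquad
3\lambda\le\eta\beta,\qquad
\lambda\zeta\ge6+\log(3\beta).
\end{equation}
We prove the proposition with $\mu=1/\beta$.

Fix a deterministic $k$, and let $dw$ be the uniform probability measure on the unit sphere of $\R^d$. Define
\[
\mathcal H(h)=\beta F_k(h)-\lambda\chi(h),\qquad
Z(G)=\int e^{\mathcal H(Gw)}dw,\qquad
\pi_G(w)=\frac{e^{\mathcal H(Gw)}}{Z(G)} .
\]
Let $\mathcal A$ be the set of $h\in\R^N$ such that $\chi(h)\le2\zeta N$ and at least $aN$ entries outside $\Gamma_h^k$ have magnitude at least $5a$. We first show that $\pi_G$ gives little mass to $\{w:Gw\in\mathcal A\}$.

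1) \emph{A map that expands Gaussian measure.} Let $\varphi$ be the odd continuous function with slope $1/2$ on $2\eta<|t|<4\eta$ and slope $1$ elsewhere. Thus $\varphi(t)=t-\eta$ for $t\ge4\eta$. Define $\Phi(h)$ by applying $\varphi$ to the entries outside $\Gamma_h^k$. Off a null set, $\Phi$ preserves $\Gamma_h^k$, is injective and piecewise affine, and has Jacobian at least $2^{-\chi(h)}$. Writing $g=\Phi(h)-h$, we have for almost every $h\in\mathcal A$
\begin{equation}\label{gain}
F_k(\Phi(h))-F_k(h)=\|g\|_1\ge a\eta N,\qquad
\|h\|_2^2-\|\Phi(h)\|_2^2\ge5\zeta N .
\end{equation}
Let $\phi_N$ be the standard Gaussian density on $\R^N$. Since $5/2-2\log2>1$,
\begin{equation}\label{jac}
\phi_N(h)\le e^{-\zeta N}\phi_N(\Phi(h))\,|\det D\Phi(h)|\qquad\text{a.e.\ on }\mathcal A .
\end{equation}

2) \emph{The map nearly preserves the weight of $w$.} Suppose $\|G\|\le3\sqrt N$ and $h=Gw\in\mathcal A$. Put $G'=G+gw^\top$. Then $G'w=\Phi(h)$ and $\|G'\|\le4\sqrt N$. For a unit vector $u$, let $\Psi(u)=\mathcal H(G'u)-\mathcal H(Gu)$.

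The function $\Psi$ is even, so assume $\langle u,w\rangle\ge0$ and write $r=\|u-w\|_2$. Then
\[
F_k(G'u)-F_k(Gu)\le\langle u,w\rangle\|g\|_1=(1-r^2/2)\|g\|_1 .
\]
By (\ref{gain}), equality holds at $u=w$. Replacing $w$ by $u$ changes $\chi(Gw)$ by at most $3Nr/\eta$, and changes $\chi(G'w)$ by at most $4Nr/\eta$. Hence
\[
\Psi(u)-\Psi(w)\le\Bigl(\frac{7\lambda r}\eta-\frac{\beta a\eta r^2}2\Bigr)N\le\frac{49\lambda^2N}{2a\eta^3\beta}\le\frac{\zeta N}2 .
\]
So $Z(G')\le e^{\Psi(w)+\zeta N/2}Z(G)$, which means that
\begin{equation}\label{weight}
\pi_G(w)\le e^{\zeta N/2}\pi_{G'}(w).
\end{equation}

3) \emph{Change of variables.} For fixed $w$, write $G=hw^\top+G_\perp$, where $h=Gw$ is standard Gaussian and independent of $G_\perp$. Then $G'=\Phi(h)w^\top+G_\perp$. By (\ref{jac}), (\ref{weight}) and the injectivity of $\Phi$,
\[
\E\bigl[\mathbf 1\{\|G\|\le3\sqrt N,\ Gw\in\mathcal A\}\,\pi_G(w)\bigr]\le e^{-\zeta N/2}\,\E\,\pi_G(w).
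\]
The integral of the right side over $w$ is $e^{-\zeta N/2}$. By Markov's inequality and a union bound, w.h.p.\ the $\pi_G$-mass of $\{w:Gw\in\mathcal A\}$ is below $1/2$ for every $k$.

4) \emph{Conclusion.} Take $k=k_1$. Since $2s_0-k\ge aN$, (\ref{norm}) shows that a normalized vector lies outside $\mathcal A$ only if $\chi>2\zeta N$. Also $F_k\le0$ on $V$. Step 3 therefore gives
\begin{equation}\label{upper}
Z(G)\le2e^{-2\lambda\zeta N}.
\end{equation}
Suppose that $Gw_0$ is $(1/\beta)$-critical and $\chi(Gw_0)\le\zeta N$. The cap $\|w-w_0\|_2\le1/\beta$ has measure at least $(3\beta)^{-N}$. On this cap, $\beta F_k(Gw)\ge-4N$ and $\lambda\chi(Gw)\le(\lambda\zeta+1)N$. By (\ref{beta}),
\[
Z(G)\ge e^{-(\lambda\zeta+5+\log(3\beta))N}\ge e^{N-2\lambda\zeta N},
\]
which contradicts (\ref{upper}). So every $(1/\beta)$-critical $h$ has $\chi(h)>\zeta N$, as required.
\end{IEEEproof}

\section{Proof of Proposition 6}
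\begin{IEEEproof}
Let $\phi$ be the density of $X$. For the lower bound, define
\[
\psi(t)=\begin{cases}
1+\frac67(t^2-1),&|t|\le\frac34,\\
1-|t|/2,&\frac34<|t|\le1,\\
|t|/2,&1<|t|\le\frac43,\\
\frac67(t^2-1),&|t|>\frac43,
\end{cases}
\qquad
\ell_y(t)=\begin{cases}
\frac67(t^2-1),&|y|\le\frac34,\\
-\sign(y)\,t/2,&|y|>\frac34 .
\end{cases}
\]
On each interval one checks that $\psi(t)\ge\max\{|t|/2,\frac67(t^2-1)\}$ and $\psi(t)\ge1+\ell_t(t)$. Hence $\mathbf 1\{t=y\}+\ell_y(t)\le\psi(t)$ for all $t,y$. A coupling admissible in (\ref{rho}) has $\E\,\ell_Y(X)=0$. Therefore
\[
\Pb(Y=X)\le\E\psi(X)=\Pb(|X|\le1)+2\phi(1)-\tfrac{16}7\phi(\tfrac34)+\tfrac97\phi(\tfrac43)<0.6892 .
\]

For the upper bound, let $\nu_0$ and $\nu_1$ be the restrictions of $|1-t^2|\phi(t)\,dt$ to $|t|<1$ and $|t|>1$. They have equal mass, because $\E X^2=1$. Put $R(t)=t/(1-t^2)$. This function is integrable for both measures, and it maps $(-1,1)$ increasingly onto $\R$.

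The substitution $t=-1/y$ preserves $R$ and turns $\nu_1$ into $(1-y^2)y^{-4}\phi(1/y)\,dy$ on $(-1,1)$. At $|y|=e^{-u}$, the density of this measure relative to $\nu_0$ is $\exp(4u-\sinh2u)$. This exceeds one for small $u>0$ and crosses one exactly once. So $|R|$ is stochastically larger under $\nu_1$ than under $\nu_0$. Both laws of $R$ are symmetric, and hence they are ordered in the convex order.

Strassen's theorem [22] states that two laws in convex order admit a martingale coupling. Thus there is a coupling $(y,t)$ of $\nu_0$ and $\nu_1$ under which the conditional mean of $R(t)$ given $y$ is $R(y)$. Set $Y=X$ if $|X|<1$. Otherwise draw $Y$ from the conditional law of $y$ given $t=X$. For bounded $f$, the marginal condition gives $\E[(X^2-1)f(Y)]=0$. Since $t=(1-t^2)R(t)$, the martingale condition gives $\E[Xf(Y)]=0$. So this coupling is admissible, and $\Pb(Y\ne X)=\Pb(|X|>1)$.
\end{IEEEproof}

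\section{Proof of Theorem 2}
For $h\in\R^N$, let $W_2(h)$ be the quadratic Wasserstein distance between the empirical law of its entries and the law of $X$.

\begin{Lemma}
For $\rho<\rho_*$ there is $\theta\in(0,1)$ with the following property. If $W_2(h)\le\theta$ and $\#\{i:|z_i-h_i|>\theta\}\le(\rho+\theta)N$, then for some $0\le r\le N$,
\begin{equation}\label{sums}
\Bigl|\sum_{i\in\Gamma_z^r}\sign(z_i)h_i\Bigr|>\theta N
\quad\text{or}\quad
\Bigl|\sum_{i\in\Gamma_z^r}(h_i^2-1)\Bigr|>\theta N .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Otherwise take counterexamples with $\theta\to0$. Consider the empirical law of the $2N$ points $\pm(h_i,z_i)$ in $\R\times[-\infty,\infty]$. Along a subsequence it converges weakly to the law of a pair $(X,Y)$, with $X$ standard Gaussian. The squares of the first coordinate are uniformly integrable. The portmanteau theorem gives $\Pb(|Y-X|>t)\le\rho$ for every $t>0$, so $\Pb(Y\ne X)\le\rho$.

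Let $f$ be a $C^1$ function with compactly supported derivative, and let $f_o,f_e$ be its odd and even parts. Under the empirical law, the means of $Xf(Y)$ and $(X^2-1)f(Y)$ are
\[
\frac1N\sum_i\sign(z_i)h_i\,f_o(|z_i|),\qquad\frac1N\sum_i(h_i^2-1)f_e(|z_i|).
\]
Sum by parts in order of decreasing $|z_i|$. Since (\ref{sums}) fails for every $r$, both means are at most $\theta(\|f\|_\infty+\|f'\|_1)$ in magnitude. Such functions $f$ are dense in $C[-\infty,\infty]$. Hence $\E[X\mid Y]=0$ and $\E[X^2\mid Y]=1$. Replacing infinite values of $Y$ by zero preserves these identities and does not increase $\Pb(Y\ne X)$. This contradicts $\rho<\rho_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem 2]
Take $\theta$ from Lemma 1. Choose $\theta'\in(0,\theta]$ small and $J$ large so that, for large $N$, $W_2(h)\le\theta'$ implies
\begin{equation}\label{ui}
\bigl|\|h\|_2^2-N\bigr|\le\frac{\theta N}4,\qquad
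\sum_{i\in I}(1+h_i^2)\le\frac{\theta N}4\quad\text{whenever }|I|\le\frac NJ+1 .
\end{equation}
This is possible because $X^2$ is integrable.

For $\delta$ near one, w.h.p.\ every normalized $h$ has $W_2(h)\le\theta'$ (compare [23]). Indeed, $W_2$ is $N^{-1/2}$-Lipschitz, and its mean at a Gaussian vector tends to zero. For a fixed unit $w$ and large $N$, it follows that
\[
\Pb\bigl(W_2(Gw)>2\theta'/3\bigr)\le e^{-\theta'^2N/18}.
\]
Now use a $(\theta'/9)$-net of size $(27/\theta')^d$ and the bound $\|G\|\le3\sqrt N$.

Take $\epsilon=1-\delta$, so that $L=N$ and $V_T=V$. For $\delta$ near one, Proposition 2 applies with tolerance $\theta/8$, and Proposition 6 gives $s\le s_0$. Increase $J$ so that $J\ge J_0$, and put
\[
\alpha=\min\bigl\{\theta^2/3,\ \sqrt{\theta/(8J)},\ \kappa/2\bigr\}.
\]
Let $h=z-x$ be normalized, with $P_s(x)\le\alpha\sqrt N\|h\|_2$. At most $s+3\alpha N/\theta\le(\rho+\theta)N$ entries of $x$ exceed $\theta$ in magnitude, so Lemma 1 applies. Move the resulting $r$ to a nearest element of $\mathcal R$. By (\ref{ui}), either
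\[
|\langle\sign(z^r),h\rangle|\ge\theta N/2
\qquad\text{or}\qquad
|q_r(h)|\ge\theta N/2\ge\theta\|h\|_2^2/4 .
\]
In the first case, a direction of type 1) has $\langle u,h\rangle\ge\theta\|h\|_2/3$. In the second case, (\ref{spec}) applies with $\theta/8$ in place of $\theta$. So Property 1 holds, and Proposition 5 completes the proof.
\end{IEEEproof}

\section{Proof of Theorem 3}
\begin{IEEEproof}
Fix a coupling admissible in (\ref{rho}) with $\Pb(Y\ne X)<\rho$. Under $\Pb_1$, draw a uniform unit vector $w$ independently of $G$. Then draw each $y_i$ independently from the law of $Y$ given $X=(Gw)_i$. Under $\Pb_0$, the $y_i$ are independent copies of $Y$, independent of $G$.

1) Under $\Pb_1$, the vector $y-Gw$ has at most $\rho N$ nonzero entries w.h.p. Under $\Pb_0$, the vector $y$ has more than $\rho N$ nonzero entries w.h.p., because $\Pb(Y=0)\le\Pb(Y\ne X)<1/2$. For $|S|\le\rho N$, the nonzero vector $y_{S^c}$ is independent of the restriction of $V$ to $S^c$. That restriction is a uniform subspace of dimension $d<|S^c|$, so almost surely it does not contain $y_{S^c}$.

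2) The law of $y$ is the same under both models, and $y$ is independent of $w$ under $\Pb_1$. Expand $f$ in the orthonormal Hermite polynomials $H_\sigma(G)$. By Cauchy--Schwarz, it suffices to show that
\[
\Sigma=\sum_{1\le|\sigma|\le cN}\E\bigl(\E_1[H_\sigma(G)\mid y]\bigr)^2\longrightarrow0 .
\]
Put $\lambda_l=\E(\E[H_l(X)\mid Y])^2$, where $H_l$ is the univariate orthonormal Hermite polynomial. Then $0\le\lambda_l\le1$ and $\lambda_1=\lambda_2=0$.

Given $w$ and $y$, the rows of $G$ are independent. The conditional means of the degree-$l$ Hermite polynomials of row $i$ are the coordinates of $\E[H_l(X)\mid Y=y_i]\,w^{\otimes l}$ in an orthonormal basis of symmetric tensors. With $w'$ an independent copy of $w$, this gives
\[
\Sigma=\sum_{1\le j\le cN}\E\langle w,w'\rangle^j\cdot[t^j]\Bigl(1+\sum_{l\ge3}\lambda_lt^l\Bigr)^N,
\]
where $[t^j]$ extracts a coefficient. A term of degree $j$ involves at most $j/3$ rows. So the coefficient is at most
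\[
2^j\sum_{i\le j/3}\binom Ni\le2^j(3eN/j)^{j/3}.
\]
Also $0\le\E\langle w,w'\rangle^j\le(j/d)^{j/2}$. The $j$-th term of $\Sigma$ is therefore at most $\bigl(C_1(j/N)^{1/6}\bigr)^j$, with $C_1=C_1(\delta)$. Choose $c\le1$ so that $C_1c^{1/6}\le1/2$. Each term is then at most $2^{-j}$ and tends to zero, so $\Sigma\to0$.
\end{IEEEproof}

\section*{References}

[1] E. J. Cand\`es and T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 51(12), 2005.

[2] D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. Discrete Comput. Geom., 35, 2006.

[3] D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc., 22, 2009.

[4] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. STOC, 2007.

[5] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. SOSA, 2019.

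[6] Y. Sun, X. Tan, X. Li, L. Lei and G. Kuang. Sparse optimization problem with $s$-difference regularization. arXiv preprint, May 2019.

[7] Y. Wang and W. Yin. Sparse signal reconstruction via iterative support detection. SIAM J. Imaging Sci., 3(3), 2010.

[8] J. Gotoh, A. Takeda and K. Tono. DC formulations and algorithms for sparse optimization problems. Math. Program., 169, 2018.

[9] D. Bertsimas, M. S. Copenhaver and R. Mazumder. The trimmed lasso: sparsity and robustness. arXiv:1708.04527, 2017.

[10] T. Amir, R. Basri and B. Nadler. The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty. SIAM J. Math. Data Sci., 3, 2021.

[11] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improved sparse recovery thresholds with two-step reweighted $\ell_1$ minimization. arXiv:1004.0402, 2010.

[12] M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi. Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm. arXiv:1111.1396, 2011.

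[13] D. L. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Trans. Inf. Theory, 59(6), 2013.

[14] M. Wang, W. Xu and A. Tang. On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). IEEE Trans. Inf. Theory, 57(11), 2011.

[15] S. Karmalkar, A. Klivans and P. Kothari. List-decodable linear regression. NeurIPS, 2019.

[16] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. J. Amer. Statist. Assoc., 87, 1992.

[17] M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 19, 2019.

[18] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.

[19] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

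[20] S. Foucart and H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkh\"auser, 2013.

[21] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[22] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 36, 1965.

[23] P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. Proc. Natl. Acad. Sci. USA, 115, 2018.

\end{document}
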